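# THE FIRST MATRIX REUSE AS A CONTINUOUS MAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mean-field iteration on a spiked Wigner matrix forms its second field by multiplying the matrix into a vector that already depends on it. The main theorem of *Spectral Dynamics Beyond the Leading Eigenvector* identifies the limiting coordinate law of this field. We give a short, self-contained proof. In distribution, and at every dimension, the empirical law of the first two steps is exactly one fixed function of two vanishing scalars and of the empirical law of the seed joined with Gaussian noise. The function is continuous because it is built from inner products and a hyperbolic tangent. The theorem then follows from a law of large numbers for the input and one evaluation at the limit. No error vector is estimated, no intermediate limit is taken, and convergence of the seed in 2-Wasserstein distance replaces convergence in 4-Wasserstein distance. The argument adapts Tanaka's method for mean-field particle systems, and it extends to any fixed number of steps.

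## 1 INTRODUCTION

Limit theorems for iterations that reuse a Gaussian matrix are usually proved one product at a time. One conditions on the past, writes the new product as a main term plus an error, finds the limits of its random coefficients, and applies a conditional law of large numbers. The resulting limit is then carried through the nonlinearity to prepare the next product (Bolthausen, 2014; Bayati & Montanari, 2011; Feng et al., 2022). The Gaussian calculation is short, and most of the work lies in passing from one limit to the next.

Anonymous (2026), cited below as SD, follows this route for the damped naive mean-field iteration. Its first two theorems concern a single update. Its main result, Theorem 3, treats the second product and splits the field into a multiple of the first field, a response along the seed, and independent noise. The proof uses seven lemmas, fourth-moment bounds and a subsequence argument.

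Table 1: The steps in the proof of SD's Theorem 3, and what replaces them.

| Task | In SD, Appendix C | Here |
|---|---|---|
| Replace the matrix by Gaussian vectors | Lemma 10, parts of Lemmas 9 and 11 | Lemma 1, Proposition 1 |
| Average over coordinates | twice, with fourth moments (Lemmas 9, 11) | once, on the input (Lemma 3) |
| Transfer limits and discard errors | Lemmas 5–8 | continuity of one map (Lemma 2) |
| Prove that the random coefficients converge | one at a time | no separate step |
| Allow a random seed | subsequence argument | no separate step |

**The question.** Can the limit be taken only once, on the raw randomness, before any update is applied? It can, if the small correction terms are kept in the formula. Each is a scalar multiple of a vector that is already present, so the finite system and its limit obey the same equations on two different probability spaces.

**Contributions.** Table 1 compares the two proofs.

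1. **One formula for all dimensions (Section 3).** We write the first two steps as a map $\Phi$ on $L^2$ whose definition involves neither $n$ nor the matrix. It is exact in law (Proposition 1) and continuous (Lemma 2).
2. **The first reuse by continuous mapping (Section 4).** Theorem 1 gives both conclusions of SD's Theorem 3 under a weaker hypothesis on the seed. Sections 2–4 contain the whole proof and use no result of SD.
3. **Later reuses (Section 5).** Lengthening the formula gives the law at every fixed time with no further analytic input. Theorem 1 does not depend on this section.

**Related work.** *Exact Gaussian representations*: the independence in Lemma 1 is the basis of the conditioning method of Bolthausen (2014), and SD uses the same decomposition of the second product. Lu (2021) turns such decompositions into exact matrix-free simulations, and Li & Wei (2022) expand approximate message passing (AMP) iterates in independent Gaussian vectors plus a residual. Proposition 1 is a two-product instance of these constructions, and we claim no novelty for its Gaussian content.

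*Proofs of state evolution*: Feng et al. (2022) give an inductive proof for AMP that already admits 2-Wasserstein hypotheses, and Celentano et al. (2020) reduce first-order methods to AMP. The simplest general proof we know is the coupling of Reeves (2025), which also avoids an induction on limits. It builds a Gaussian comparison process and bounds the distance to it by a stability estimate and concentration of sample covariances. Deducing Theorem 1 from it still requires the empirical limit of the comparison process. Our proof needs an empirical limit only for the input, and none of those estimates. Entrywise, diagrammatic and cavity methods give other, longer routes to general trajectories (Han, 2024; Jones & Pesenti, 2025; Dandi et al., 2026; Gorini et al., 2026).

*Particle systems as their own limit equation*: Tanaka (1984) observed that a mean-field particle system is its limit equation posed on $\{1,\dots,n\}$, so that convergence reduces to continuity in the law of the input. Coghi et al. (2020) develop this view. We borrow that idea. Our contribution is to apply it to matrix reuse, where we have not seen it used. Celentano et al. (2025) use a Hilbert-space lifting for a different purpose, the existence and uniqueness of state evolution.

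## 2 SETUP

The signal $x$ is uniform on $\{-1,+1\}^n$. The noise $W$ is an independent GOE matrix, that is, a symmetric centered Gaussian matrix with $\mathbb{E}W_{ij}W_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/n$. Fix $\beta\in\mathbb{R}$, $\alpha\in(0,1)$ and $\lambda>0$, put $A=(\beta/n)xx^\top+W$, and iterate

$$v_{t+1}=(1-\alpha)v_t+\alpha\tanh(\lambda Av_t),\qquad m_{t,n}=n^{-1}x^\top v_t .$$

Throughout, the seed $v_0$ is independent of $W$ given $x$. With $D=\operatorname{diag}(x)$, set

$$\widetilde W=DWD,\qquad u_t=Dv_t,\qquad g_t=\widetilde Wu_t,\qquad s=u_0 .$$

The matrix $W$ is independent of $(x,v_0)$, and conjugation by $D$ only changes signs of its entries. Hence $\widetilde W$ is GOE and independent of $s$.

**Vectors as random variables.** On any probability space, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $L^2$ inner product and norm. We identify $\mathbb{R}^n$ with $L^2$ of the uniform measure on $\{1,\dots,n\}$. Thus $\langle a,b\rangle=a^\top b/n$ and $\|a\|^2=a^\top a/n$, and the law of a tuple of vectors on this space is the empirical law of its coordinates. On any $L^2$ space define

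$$T(U,G)=(1-\alpha)U+\alpha\tanh\{\lambda(\beta\langle \mathbf 1,U\rangle+G)\}.$$

Since $DAD=(\beta/n)\mathbf 1\mathbf 1^\top+\widetilde W$ and $\tanh$ is odd,

$$u_{t+1}=T(u_t,g_t),\qquad m_{t,n}=\langle\mathbf 1,u_t\rangle. \tag{1}$$

**Wasserstein convergence.** For laws on $\mathbb{R}^d$ with finite second moments, $\mathcal W_2(\mu,\mu')$ is the infimum of $(\mathbb{E}|X-X'|^2)^{1/2}$ over all couplings $X\sim\mu$, $X'\sim\mu'$. We quote one textbook fact (Villani, 2003, Theorem 7.12).

> **(W)** $\mathcal W_2(\mu_j,\mu)\to0$ if and only if $\int\varphi\,d\mu_j\to\int\varphi\,d\mu$ for every bounded continuous $\varphi$ and for $\varphi(y)=|y|^2$. In that case the integrals converge for every continuous $\varphi$ with $|\varphi(y)|\le C(1+|y|^2)$.

The last class contains every pseudo-Lipschitz function of order two, meaning every $\psi$ with $|\psi(y)-\psi(y')|\le L(1+|y|+|y'|)|y-y'|$. Since the weak topology is metrizable, (W) implies that each $\mathcal W_2$-ball around $\mu$ contains a neighborhood defined by finitely many of the listed tests. By a union bound, (W) therefore also holds for convergence in probability to a deterministic $\mu$.

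**Lemma 1 (One GOE product).** *Fix $a\in\mathbb{R}^n$ and let $P_a$ be the orthogonal projection onto $a^\perp$. Then $Wa$ is independent of $P_aWP_a$ and has the law of $\|a\|z+\gamma a$, where $z\sim\mathcal N(0,I_n)$ and $\gamma\sim\mathcal N(0,1/n)$ are independent.*

*Proof.* The variables are jointly Gaussian and centered, and

$$\mathbb{E}[(b^\top Wa)(c^\top Wd)]=\{(b^\top c)(a^\top d)+(b^\top d)(a^\top c)\}/n .$$

This vanishes when $c,d\perp a$, which gives the independence. Taking $d=a$ gives $\operatorname{Cov}(Wa)=\|a\|^2I+aa^\top/n$. □

## 3 WHICH FORMULA ALL DIMENSIONS SHARE

**Definition 1 (Reuse map).** Let $X=(S,Y_0,Y_1)$ be three square-integrable variables on any probability space, let $\gamma=(\gamma_0,\gamma_1)\in\mathbb{R}^2$, and write $PY=Y-\langle S,Y\rangle S/\|S\|^2$. Define $\Phi(X,\gamma)=(S,G_0,U_1,G_1,U_2)$ by

$$
\begin{aligned}
G_0&=\|S\|Y_0+\gamma_0S, & U_1&=T(S,G_0),\\
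G_1&=\frac{\langle S,U_1\rangle}{\|S\|^2}\,G_0+\frac{\langle G_0,PU_1\rangle}{\|S\|^2}\,S+P\big(\|PU_1\|Y_1+\gamma_1PU_1\big),\quad & U_2&=T(U_1,G_1).
\end{aligned}\tag{2}
$$

If $S=0$, the quotients are read as zero.

**Proposition 1 (Exactness at every $n$).** *Let $z_0,z_1\sim\mathcal N(0,I_n)$ and $\gamma_0,\gamma_1\sim\mathcal N(0,1/n)$ be independent of each other and of $s$. With $\Phi$ evaluated on $\{1,\dots,n\}$,*

$$(s,g_0,u_1,g_1,u_2)\overset{d}{=}\Phi\big((s,z_0,z_1),\gamma\big).$$

*Proof.* Condition on $s$ and put $P=P_s$. Split first $u_1$ and then $\widetilde WPu_1$ along $s$ and $s^\perp$. Symmetry gives $\langle s,\widetilde WPu_1\rangle=\langle g_0,Pu_1\rangle$, so

$$g_1=\frac{\langle s,u_1\rangle}{\|s\|^2}\,g_0+\frac{\langle g_0,Pu_1\rangle}{\|s\|^2}\,s+P\widetilde WPu_1 .$$

By Lemma 1, $g_0$ has the law of $\|s\|z_0+\gamma_0s$ and is independent of $P\widetilde WP$. The joint law is therefore unchanged if $\widetilde W$ in the last term is replaced by an independent GOE matrix $W'$. Given $g_0$, the vector $u_1=T(s,g_0)$ is fixed, and by Lemma 1 again $W'Pu_1$ has the law of $\|Pu_1\|z_1+\gamma_1Pu_1$. Together with (1), this is (2). □

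**Lemma 2 (Continuity).** *The law of $\Phi(X,\gamma)$ depends only on $\gamma$ and the law $\mu$ of $X$. Call it $F(\mu,\gamma)$. Then $F$ is continuous for $\mathcal W_2$ at every $(\mu,\gamma)$ with $\|S\|>0$.*

*Proof.* Read (2) in order. Each inner product is an integral against $\mu$, and each output is a Borel function of $X$ determined by $(\mu,\gamma)$. This proves the first claim.

On a fixed probability space, $\Phi$ is composed of sums, scalar multiples, inner products, norms, division by $\|S\|^2$, and the map $Y\mapsto\tanh Y$, which is 1-Lipschitz on $L^2$. So $\Phi$ is continuous in $L^2$ wherever $S\ne0$.

Now let $(\mu_j,\gamma^{(j)})\to(\mu,\gamma)$. Draw $X\sim\mu$ and then, given $X$, draw each $X_j\sim\mu_j$ from a coupling within $1/j$ of optimal. Then $X_j\to X$ in $L^2$, so $\Phi(X_j,\gamma^{(j)})\to\Phi(X,\gamma)$ in $L^2$, and their laws converge in $\mathcal W_2$. □

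## 4 THE LAW AT THE FIRST REUSE

From now on, assume that the empirical law of $s$ converges in $\mathcal W_2$, in probability, to a deterministic law $\pi$. Let $V_0\sim\pi$ and standard Gaussians $Z,Z_0,Z_1,\dots$ be independent, and assume $\varrho=\mathbb{E}V_0^2>0$. SD assumes convergence in $\mathcal W_4$, which implies our hypothesis because $\mathcal W_2\le\mathcal W_4$.

**Lemma 3 (Limit of the input).** *The empirical law $\hat\mu_n$ of $(s,z_0,z_1)$ converges in $\mathcal W_2$, in probability, to the law $\mu_\star$ of $(V_0,Z_0,Z_1)$.*

*Proof.* Let $\varphi$ be bounded and continuous. Given $s$, the average $\int\varphi\,d\hat\mu_n$ has independent terms, so its variance is at most $\sup|\varphi|^2/n$. Its conditional mean is $n^{-1}\sum_i\bar\varphi(s_i)$, where $\bar\varphi(a)=\mathbb{E}\varphi(a,Z_0,Z_1)$ is bounded and continuous. By hypothesis this mean tends in probability to $\int\varphi\,d\mu_\star$, and by Chebyshev's inequality so does the average. The second moment $\|s\|^2+\|z_0\|^2+\|z_1\|^2$ tends in probability to $\varrho+2$. Apply (W). □

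**Theorem 1 (First-reuse law; SD, Theorem 3).** *Put $m=\mathbb{E}V_0$ and*

$$H_0=\beta m+\sqrt\varrho Z_0,\qquad V_1=(1-\alpha)V_0+\alpha\tanh(\lambda H_0),\qquad m_1=\mathbb{E}V_1,$$

$$C_{10}=\mathbb{E}V_0V_1,\qquad C_{11}=\mathbb{E}V_1^2,\qquad R_{10}=\alpha\lambda\,\mathbb{E}\operatorname{sech}^2(\lambda H_0),\qquad Q_1=C_{11}-C_{10}^2/\varrho,$$

$$\mathcal G_1=\frac{C_{10}}{\varrho}\sqrt\varrho Z_0+R_{10}V_0+\sqrt{Q_1}Z_1 .$$

*Then for each $\psi:\mathbb{R}^4\to\mathbb{R}$ that is pseudo-Lipschitz of order two,*

$$\frac1n\sum_{i}\psi(s_i,g_{0,i},u_{1,i},g_{1,i})\xrightarrow{P}\mathbb{E}\psi(V_0,\sqrt\varrho Z_0,V_1,\mathcal G_1), \tag{3}$$

*and the second overlap satisfies*

$$m_{2,n}\xrightarrow{P}(1-\alpha)m_1+\alpha\,\mathbb{E}\tanh\{\lambda(\beta m_1+R_{10}V_0+\sqrt{C_{11}}Z)\}. \tag{4}$$

*Proof.* By Proposition 1, the empirical law of $(s,g_0,u_1,g_1,u_2)$ is distributed as $F(\hat\mu_n,\gamma)$. Since $\gamma\to0$ in probability, Lemmas 2 and 3 show that it converges in $\mathcal W_2$, in probability, to $F(\mu_\star,0)$.

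To find this limit, evaluate (2) at $X=(V_0,Z_0,Z_1)$ and $\gamma=0$. The first line gives $G_0=\sqrt\varrho Z_0$ and $U_1=V_1$. Hence $\langle S,U_1\rangle=C_{10}$ and $\|PU_1\|^2=Q_1$. The projection $P$ fixes $Z_0$ and $Z_1$, since both are orthogonal to $V_0$. Gaussian integration by parts then gives

$$\langle G_0,PU_1\rangle=\langle G_0,V_1\rangle=\alpha\sqrt\varrho\,\mathbb{E}[Z_0\tanh(\lambda H_0)]=\varrho R_{10}.$$

So $G_1=\mathcal G_1$, and (W) yields (3).

Testing against the fifth coordinate gives $m_{2,n}\to\mathbb{E}\,T(V_1,\mathcal G_1)$ in probability. This is (4), because $\mathcal G_1-R_{10}V_0$ is a centered Gaussian, independent of $V_0$, with variance $C_{10}^2/\varrho+Q_1=C_{11}$. □

## 5 BEYOND FIRST REUSE: A LONGER FORMULA

SD stops after one reuse. Limit laws at later times are known from the general theory of first-order methods (Celentano et al., 2020; Han, 2024; Reeves, 2025). We include one to show that the simplification is not special to two products.

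**Theorem 2 (Every fixed time).** *Keep the hypotheses of Section 4. Recursively, let $B_0,\dots,B_k$ be the Gram–Schmidt orthonormalization of $V_0,\dots,V_k$ in $L^2$, and put*

$$\mathcal G_k=\sum_{j\le k}\langle B_j,V_k\rangle Z_j+\sum_{j<k}\langle Z_j,V_k\rangle B_j,\qquad V_{k+1}=T(V_k,\mathcal G_k).$$

*The $V_k$ are linearly independent, so the recursion is well defined. For each fixed $t$, the empirical law of $(u_k,g_k)_{k\le t}$ converges in $\mathcal W_2$, in probability, to the law of $(V_k,\mathcal G_k)_{k\le t}$.*

*Proof sketch.* One application of Lemma 1 per product extends (2) to an exact formula for $t+1$ products. No denominator vanishes at the limit, because each new iterate depends on a new Gaussian. The continuity argument therefore applies. Appendix A has the full proof. □

## 6 DISCUSSION

The proof gives each ingredient one task. Symmetry of the matrix produces the response term, Gaussianity produces the fresh noise, and both act at finite $n$. The only averaging takes place in Lemma 3, which does not involve the iteration. Coefficient limits, error bounds and the transfer of empirical laws all become consequences of the continuity of $\Phi$.

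The Gaussian independence of Lemma 1 is shared with earlier conditioning proofs, so the saving lies in everything that follows it. We prove no rate of convergence and treat only a coordinatewise update, whereas Reeves (2025) obtains finite-sample bounds for non-separable maps. As in SD, the noise is Gaussian and the seed is independent of it.

## REPRODUCIBILITY STATEMENT

Sections 2–4 prove Theorem 1, and Appendix A proves Theorem 2. Beyond elementary probability, the only quoted result is (W). No claim rests on computation.

## AI USE STATEMENT

An AI system developed the argument and wrote this paper. The proofs have not been independently refereed or machine-checked.

## A PROOF OF THEOREM 2

Extend Definition 1 to inputs $(S,Y_0,\dots,Y_t)$ and $\gamma\in\mathbb{R}^{t+1}$. Start from $U_0=S$ and, for $k=0,\dots,t$, put

$$
\begin{aligned}
P_kY&=Y-\sum_{j<k}\langle e_j,Y\rangle e_j,\qquad e_k=\frac{P_kU_k}{\|P_kU_k\|},\\
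h_k&=\sum_{j<k}\langle h_j,e_k\rangle e_j+P_k\big(\|e_k\|Y_k+\gamma_ke_k\big),\\
G_k&=\sum_{j\le k}\langle e_j,U_k\rangle h_j,\qquad U_{k+1}=T(U_k,G_k),
\end{aligned}\tag{5}
$$

with $e_k=0$ when $P_kU_k=0$.

*Step 1: exactness.* Build $P_k$ and $e_k$ from the true iterates $u_k$, and set $h_k=\widetilde We_k$. Linearity gives the last line of (5) for $g_k$, and symmetry gives

$$h_k=\sum_{j<k}\langle h_j,e_k\rangle e_j+P_k\widetilde WP_ke_k .$$

Let $\mathcal F_k=\sigma(s,h_0,\dots,h_{k-1})$, which determines $u_0,\dots,u_k$ and hence $e_k$, $P_k$ and $P_{k+1}$. Suppose that, given $\mathcal F_k$, the matrix $P_k\widetilde WP_k$ has the law of $P_kW'P_k$ for an independent GOE matrix $W'$. This holds at $k=0$. Then, given $\mathcal F_k$,

$$\big(P_k\widetilde WP_ke_k,\;P_{k+1}\widetilde WP_{k+1}\big)\overset d=\big(P_kW'e_k,\;P_{k+1}W'P_{k+1}\big).$$

The range of $P_{k+1}$ lies in $e_k^\perp$. By Lemma 1 the two entries are therefore conditionally independent, which proves the supposition at $k+1$. The same lemma gives the first entry the law of $P_k(\|e_k\|z_k+\gamma_ke_k)$, with fresh $z_k\sim\mathcal N(0,I_n)$ and $\gamma_k\sim\mathcal N(0,1/n)$. So $(u_k,g_k)_{k\le t}$ is distributed as the output of (5) on the input $(s,z_0,\dots,z_t)$.

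*Step 2: the value at the limit.* Run (5) on $(V_0,Z_0,\dots,Z_t)$ with $\gamma=0$. Suppose that $U_j=V_j$ for $j\le k$, that these variables are linearly independent, and that each $V_j$ is a function of $(V_0,Z_0,\dots,Z_{j-1})$. This holds at $k=0$ because $\varrho>0$.

For $j\le k$ we then have $e_j=B_j$, and $\langle Z_i,B_j\rangle=0$ whenever $i\ge j$. In particular $P_jZ_j=Z_j$, so $h_j-Z_j$ lies in the span of $B_0,\dots,B_{j-1}$. It follows that $\langle h_i,B_j\rangle=\langle Z_i,B_j\rangle$ for $i<j$, and therefore

$$h_j=Z_j+\sum_{i<k}\langle Z_i,B_j\rangle B_i\qquad(j\le k).$$

Summing with weights $\langle B_j,V_k\rangle$ gives $G_k=\mathcal G_k$, and so $U_{k+1}=V_{k+1}$.

The variable $Z_k$ enters $\mathcal G_k$ only through the term $\langle B_k,V_k\rangle Z_k$, whose coefficient is positive. Thus $V_{k+1}$ is a function of $(V_0,Z_0,\dots,Z_k)$ that is strictly increasing in $Z_k$. It cannot lie in the span of $V_0,\dots,V_k$, which do not depend on $Z_k$. This closes the induction.

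*Step 3: convergence.* By Step 2, every denominator in (5) is positive at the limiting input. The proof of Lemma 2 therefore shows that the output law is continuous there. The proof of Lemma 3 applies with $t+1$ Gaussian vectors, the limiting second moment being $\varrho+t+1$. Since $\gamma\to0$ in probability, Step 1 and continuity give the theorem. □
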